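\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{False Alarm and Detection Probabilities of a Regularized Search for Leaks at Unknown Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study leak detection in a water pipeline when neither the leak location nor the noise covariance is known. Yang, McKay and Wang found the limiting false alarm and detection probabilities of a regularized matched filter, provided that the tested location is independent of the data. We remove this condition. For any family of leak signatures and any positive definite covariance matrix, the maximum of their normalized statistic is shown to behave like the squared maximum of an explicit Gaussian field. With $K$ noise-only samples and a family of Gaussian width $w$, the false alarm probability is approximated to within $O((w+\sqrt{\log K})K^{-1/4})$, even conditionally on those samples. A similar bound holds for the detection probability. We prove that the resulting condition $w^4=o(K)$ cannot be relaxed. It allows a continuous search along the pipe, and a grid search for nearly $\sqrt K$ simultaneous leaks. We also give a consistent data-driven threshold, so that one primary measurement suffices for both the search and the test.
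\end{abstract}

\begin{IEEEkeywords}
Leak detection, scan statistic, random matrix theory, Gaussian approximation.
\end{IEEEkeywords}

\section{Introduction}
A leak alters the pressure transients in a pipe in a way that depends on its position. An operator who suspects a leak rarely knows that position, and must also learn the noise correlations from a limited record. A practical detector therefore searches over many candidate signals with one noisy covariance estimate.

Yang, McKay and Wang \cite{ymw} approached this problem with a regularized sample covariance matrix (RSCM). Their main results, Theorems 1 and 2 of \cite{ymw}, give the limiting false alarm and detection probabilities at a location chosen independently of the data. They leave open the case in which the same data select the location, and their simulations show that the formulas then fail. Their algorithm consequently uses a second primary measurement for localization.

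The related radar literature also treats one signature at a time. This includes the work \cite{ckp,kcpa} on which \cite{ymw} builds, the nonlinear shrinkage detector of \cite{rmh}, and the recent analysis of diagonal loading by Zhou and Xie \cite{zx}. Searches with a known covariance are classical \cite{davies}. Recent results on ridge-regularized change-point scans \cite{lx} concern a search over time, and those on maxima of Studentized means \cite{sz} involve no covariance inversion. Two general tools come closer. Han and Xu \cite{hx} compare the entire ridge regression estimator with a Gaussian vector, but their error is larger than the fluctuations of one coordinate, so it does not resolve the law of a maximum. The Gaussian comparison inequality of \cite{cck} does resolve it for $n$ candidates. With entrywise covariance errors of order $\sqrt{\log n/K}$, it requires $(\log n)^5=o(K)$.

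In this work we determine both error probabilities for an arbitrary search family, finite or not, and we find how large the family may be. Its size is measured by its Gaussian width $w$, which is at most $\sqrt{2\log 2n}$ for $n$ candidates. The approximation holds when $w^4=o(K)$, and can fail when $w^4$ is an arbitrarily small multiple of $K$. In contrast with \cite{ymw}, our bounds are non-asymptotic, place no restriction on the covariance spectrum, and allow the dimension to exceed $K$. They also hold conditionally on the noise record, which in practice is collected once and reused.

The proof has two main steps. First we condition on the filtered measurement and integrate by parts in the noise record, as in the Stein--Haff identity \cite{haff}. This shows that the filtered measurement has a nearly Gaussian score, so that the generator form of Stein's method \cite{barbour} applies. We then show that the search cannot exploit the errors in the estimated normalization. A uniform bound on these errors would lose a factor $w$. We avoid this loss with soft maxima, in the spirit of Chatterjee's proof of the Sudakov--Fernique inequality \cite{chatterjee}.

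\section{System model}
The pipe occupies $[0,l]$. Head differences at $J$ frequencies and several sensors form the primary vector $z_0\in\mathbb C^N$. In the model of \cite{ymw}, a leak of real size $s$ at $\phi$ contributes $sg(\phi)$. Up to a positive factor common to all entries, the entry of $g(\phi)$ for a sensor at $l_i$ and the $j$th frequency is
\begin{equation}\label{eq:g}
b_j\sinh(\mu_j(l_i-\phi))\sinh(\mu_j\phi),
\end{equation}
where the complex numbers $b_j$ and $\mu_j$ do not depend on $\phi$. In the linearized model of \cite{wg}, the contributions of several leaks add. We test
\[
H_0: z_0\sim CN(0,C)\qquad\text{against}\qquad H_1: z_0\sim CN(p,C),
\]
where $C$ is positive definite and unknown, and $p$ is the total leak signal. The secondary data $Z=[z_1,\ldots,z_K]$ have independent $CN(0,C)$ columns and are independent of $z_0$.

Let $R=ZZ^H/K$. For $\rho\in(0,1]$, define the RSCM and an associated scalar by
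\[
\hat C=(1-\rho)\frac{N}{\tr R}R+\rho I,\qquad
\hat\tau=1-\frac NK+\frac\rho K\tr\hat C^{-1}.
\]
The test of \cite{ymw} thresholds the ratio of a statistic $L(\rho,\phi)$ to an estimated scale $\hat\sigma^2(\rho,\phi)$. Substituting their definitions shows that this ratio is
\[
\Lambda(\rho,g)=\frac{2\hat\tau^2\,{\rm Re}^2\{g^H\hat C^{-1}z_0\}}{g^H\hat C^{-1}R\hat C^{-1}g}
\]
at $g=g(\phi)$. We read $0/0$ as $0$. Our subject is the scan statistic
\[
\Lambda(\rho)=\sup_{g\in\G}\Lambda(\rho,g),
\]
where $\G$ is any deterministic nonempty set of nonzero vectors. For a single leak, $\G$ consists of the nonzero vectors $g(\phi)$, $\phi\in[0,l]$. The signal $p$ need not be a multiple of an element of $\G$.

Throughout, we assume only that for a fixed $\kappa\in(0,1/2]$,
\begin{equation}\label{eq:ass}
N\le K/\kappa\qquad\text{and}\qquad\max\{\rho,\,1-N/K\}\ge\kappa .
\end{equation}

\section{Leak detection with a search over locations}
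\subsection{False alarm and detection probabilities}
Put $a=(1-\rho)N/(\rho\tr C)$. Define $\tau\in(0,1]$, $Q$ and $\delta$ by
\begin{equation}\label{eq:tau}
Q=(I+\tau aC)^{-1},\qquad \tau+\frac1K\tr(I-Q)=1,\qquad \delta=\frac1K\tr(I-Q)^2 .
\end{equation}
The left side of the middle equation has derivative at least one in $\tau$, so the solution is unique. Also $\delta\le1-\tau$.

We compare $\Lambda(\rho)$ with a scan that applies the deterministic filter $Q$ to an attenuated signal:
\[
\Lambda^\circ(p)=\sup_{g\in\G}\frac{2\,{\rm Re}^2\{g^HQz^\circ\}}{g^HQCQg},
\qquad z^\circ\sim CN(\sqrt{1-\delta}\,p,\,C).
\]
Write $P^\circ(\alpha,p)=\P[\Lambda^\circ(p)>\alpha]$. The size of the search and the strength of the signal are measured by
\[
w=\E\sqrt{\Lambda^\circ(0)},\qquad
\nu=\|(I-Q)C^{-1/2}p\|^2\le\min\{p^HC^{-1}p,\ a\|p\|^2\}.
\]
Below, $c_\kappa$ depends only on $\kappa$. In particular, it does not depend on $C$, $\G$ or $\rho$.

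\begin{theorem}[False alarm probability]\label{th:fa}
Under \eqref{eq:ass},
\[
\sup_{\alpha\ge0}\E\Big|\P[\Lambda(\rho)>\alpha\mid Z,H_0]-P^\circ(\alpha,0)\Big|
\le c_\kappa\frac{w+\sqrt{\log K}}{K^{1/4}} .
\]
\end{theorem}
{\bf Proof:} See Appendix \ref{app:main}.

\begin{theorem}[Detection probability]\label{th:d}
Under \eqref{eq:ass}, for every $p\in\mathbb C^N$ and $\alpha\ge0$,
\[
\E\Big|\P[\Lambda(\rho)>\alpha\mid Z,H_1]-P^\circ(\alpha,p)\Big|
\le c_\kappa\frac{w+\sqrt\alpha+\sqrt\nu}{K^{1/4}} .
\]
\end{theorem}
{\bf Proof:} See Appendix \ref{app:main}.

The unconditional probabilities obey the same bounds. Suppose that $\G=\{g\}$ and $p=sg$. Then $w=\sqrt{2/\pi}$, and $\Lambda^\circ(p)$ is chi-squared with one degree of freedom and noncentrality $\beta^2$, where
\[
\beta=s\sqrt{2(1-\delta)}\,\frac{g^HQg}{\sqrt{g^HQCQg}} .
\]
These are the laws found in \cite{ymw}, in normalized form. The scaling used there gives $\nu=O(1)$ when $\tr C/N$ stays away from zero.

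For general $\G$, the signature may be selected with the same data that are tested. Every selection rule $\hat g\in\G$ satisfies $\Lambda(\rho,\hat g)\le\Lambda(\rho)$, so Theorem \ref{th:fa} controls the false alarms of all such rules. Theorem \ref{th:d} also describes localization. Let $\G'\subset\G$ contain the signatures far from the true leak. The probability that some signature crosses the threshold, while none in $\G'$ does, is the difference of the detection probabilities for $\G$ and $\G'$. The theorem applies to both.

Theorem \ref{th:fa} gives convergence whenever $w^4=o(K)$. This condition is best possible at every value of the regularization parameter.

\begin{theorem}[Sharpness]\label{th:sharp}
Fix $\rho\in(0,1]$ and $\gamma>0$, and let $N=\lceil K/2\rceil$ and $\alpha=\gamma^2\sqrt K$. There is $c_\gamma>0$ such that, for all large $K$, some covariance $C$ and some finite set $\G$ satisfy
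\[
w\le2\gamma K^{1/4}\qquad\text{and}\qquad
\P[\Lambda(\rho)>\alpha\mid H_0]\ge P^\circ(\alpha,0)+c_\gamma .
\]
\end{theorem}
{\bf Proof:} See Appendix \ref{app:sharp}.

\subsection{Choice of the threshold}
The function $P^\circ(\cdot,0)$ depends on $C$. We estimate it by the device used in rotation tests \cite{langsrud}. Let $U$ be a Haar distributed $K\times K$ unitary matrix. Compute the scan statistic from $ZU$, treating the first column as primary and the others as secondary. Let $\hat P(\alpha)$ be the probability, over $U$ alone, that it exceeds $\alpha$.

\begin{prop}\label{pr:est}
Under \eqref{eq:ass}, $\E|\hat P(\alpha)-P^\circ(\alpha,0)|\le c_\kappa(w+\sqrt\alpha)K^{-1/4}$ for $K\ge2$ and $\alpha\ge0$.
\end{prop}
{\bf Proof:} See Appendix \ref{app:est}.

\begin{cor}\label{co:thr}
Fix $\eta\in(0,1)$ and let $\hat\alpha=\inf\{\alpha\ge0:\hat P(\alpha)\le\eta\}$. If \eqref{eq:ass} holds and $w^2+\nu=o(\sqrt K)$, then, in probability,
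\[
P^\circ(\hat\alpha,0)\to\eta,\qquad
\P[\Lambda(\rho)>\hat\alpha\mid Z,H_0]\to\eta,\qquad
\P[\Lambda(\rho)>\hat\alpha\mid Z,H_1]-P^\circ(\hat\alpha,p)\to0 .
\]
This remains true if $\rho$ is chosen, as any function of $Z$, from a fixed finite set of values that satisfy these conditions.
\end{cor}
{\bf Proof:} See Appendix \ref{app:est}.

Algorithm \ref{al} gives the resulting detector. Its first two steps can be carried out before the primary measurement is taken.

\begin{algorithm}[h]
\caption{Leak detection by a regularized scan}\label{al}
\begin{enumerate}
\item Choose $\rho$ from a finite set using the secondary data.
\item Compute $\hat\alpha$ for the desired false alarm probability $\eta$.
\item Declare a leak if $\Lambda(\rho)>\hat\alpha$.
\item In that case, report the signatures $g$ with $\Lambda(\rho,g)>\hat\alpha$, ranked by this statistic.
\end{enumerate}
\end{algorithm}

\subsection{Application to one leak and to several leaks}
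For pipeline searches, $w$ can be bounded without knowledge of $C$.

\begin{prop}\label{pr:w}
The following hold for every $C$ and $\rho$.
\begin{enumerate}
\item For the continuous single-leak family \eqref{eq:g}, let $n_*=1+12J+4l\max_j|\mu_j|$. Then $P^\circ(\alpha,0)\le n_*e^{-\alpha/2}$ and $w^2\le2+2\log n_*$.
\item If $\G$ consists of the nonzero real combinations of at most $k$ out of $n$ given signatures, then $w\le\sqrt k+\sqrt{2k\log(en/k)}$.
\end{enumerate}
\end{prop}
{\bf Proof:} See Appendix \ref{app:w}.

Thus a search for $k$ leaks is covered when $k\log(en/k)=o(\sqrt K)$. The continuous search is covered when $\log n_*=o(\sqrt K)$. For that search, the explicit threshold $\alpha=2\log(n_*/\eta)$ gives a false alarm probability of at most $\eta+o(1)$, uniformly in $C$. If also $\nu=o(\sqrt K)$, the detection probability is at least $\Phi(|\beta|-\sqrt\alpha)-o(1)$, where $\Phi$ is the standard normal distribution function. One may further maximize over a fixed number $r$ of values of $\rho$ and replace $n_*$ by $rn_*$. By the union bound, the same guarantees then hold with the largest of the $r$ values of $|\beta|$ at the true location.

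\section{Discussion}
For the purposes of a search, estimating the covariance has the same effect as using the filter $Q$ and multiplying the signal energy by $1-\delta$. This description is valid for every covariance matrix when $w^4=o(K)$, and no weaker condition on $w$ suffices. It removes the need for an independent location estimate and extends the analysis to multiple leaks.

Some questions remain. We have shown that the range of validity is optimal, but not that the rate $K^{-1/4}$ is. When $\rho$ varies with the candidate location, we have only the union bound above. The proofs use Gaussian noise, and we have not tested the detector on simulated or field data.

\appendices
\section{Technical proofs}
\subsection{Notation and preliminary estimates}
Constants $c$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\kappa$. For matrices, $\|\cdot\|$ and $O(\cdot)$ refer to the spectral norm. Gradients are taken for the real inner product $\ip{A}{B}={\rm Re}\tr A^HB$. Set
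\[
\varpi=w+\sqrt\alpha+\sqrt\nu .
\]
Since $w\ge\sqrt{2/\pi}$, Theorem \ref{th:d} and Proposition \ref{pr:est} are trivial unless $K$ is large and $\varpi^2\le\sqrt K$. We assume both. The event $\Lambda(\rho,g)>\alpha$ is a strict inequality between continuous functions of $g$. Passing to a countable dense subset and using monotone convergence, we may therefore take $\G$ finite.

For an array $X$ of independent $CN(0,1)$ entries, we use Gaussian integration by parts and the standard covariance identity
\begin{equation}\label{eq:cov}
{\rm Cov}(F_1(X),F_2(X))=\frac12\int_0^1\E\ip{\nabla F_1(X)}{\nabla F_2(X_t)}\,dt,
\qquad X_t=tX+\sqrt{1-t^2}X',
\end{equation}
where $X'$ is an independent copy. It implies the Poincar\'e inequality ${\rm Var}\,F\le\frac12\E\|\nabla F\|_F^2$.

Write $R=C^{1/2}WC^{1/2}$ with $W=X^HX/K$, where $X$ is such an array of size $K\times N$. Write $z_0=C^{1/2}(m+\zeta)$ with $m=C^{-1/2}p$ and $\zeta\sim CN(0,I)$. Define
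\[
B=aC,\quad A=(I+WB)^{-1},\quad G=BA,\quad \bar G=BQ,\quad D=Q^{-1}A,\quad \vartheta=\tr C/\tr R .
\]
Then $G=(W+B^{-1})^{-1}$ if $\rho<1$, and $G=0$ if $\rho=1$. Direct calculation gives
\begin{gather}
A=I-WG,\quad D=A+\tau G,\quad G=\bar GD=D^H\bar G,\quad \tau\bar G=I-Q,\quad D^{-H}=I+\bar G(W-\tau I),\label{eq:alg}\\
dG=-G\,dW\,G,\qquad dD=-D\,dW\,G.\label{eq:diff}
\end{gather}
We have $\tr B=N(1-\rho)/\rho$, and
\[
\min\{\tau,\hat\tau\}\ge\max\{1-N/K,\ (1+\tr B/K)^{-1}\}\gtrsim1 .
\]
For $\tau$, this follows from \eqref{eq:tau}. For $\hat\tau=K^{-1}\tr(I_K+\vartheta XBX^H/K)^{-1}$, use the rank bound and Jensen's inequality, noting that $\vartheta\tr BW=\tr B$. Hence $\|\bar G\|\lesssim1$ and $1-\delta\gtrsim1$.

We claim that $Y=1+\vartheta+\|W\|+\|G\|$ has bounded moments of each fixed order when $K$ is large. This is standard for $\|W\|$. In an eigenbasis of $C$, $1/\vartheta$ is a convex combination of the variables $W_{ii}\sim{\rm Gamma}(K,1)/K$. This bounds the moments of $\vartheta$, and gives $1/\vartheta\le\|W\|$ and $\E(1/\vartheta-1)^2\le1/K$.

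For $G$, recall that the least eigenvalue $\sigma^2$ of the compression of $W$ to a fixed subspace of dimension $r\le(1-\kappa)K$ satisfies $\P[\sigma^2\le t]\le(ct)^{K-r+1}$ \cite{cd}. If $N\le(1-\kappa)K$, we use $\|G\|\le\|W^{-1}\|$. Otherwise $\rho\ge\kappa$, so at most $K/2$ eigenvalues of $B$ exceed $b=2/\kappa^2$. Split a unit vector as $y=y_1+y_2$, with $y_1$ in the span of the corresponding eigenvectors and $y_2$ orthogonal to it. For $q=y^HG^{-1}y$ we have $\|y_2\|^2\le bq$ and $\sigma\|y_1\|\le\sqrt q+\|W\|^{1/2}\|y_2\|$. Thus $\|G\|\lesssim1+\sigma^{-2}(1+\|W\|)$, which proves the claim.

Call a matrix \emph{tame} if it depends only on $X$ and its norm is $\lesssim Y^c$. The matrices $W,G,A,D$ and $D^{-1}$ are tame. Call a vector tame if it equals $T_1\zeta+T_2\bar Gm$ with $T_1,T_2$ tame. By \eqref{eq:alg}, $f=G(m+\zeta)$ is tame, and $\|\bar Gm\|^2\lesssim\nu$. Put
\[
\V=\Big\{\pm\frac{QC^{1/2}g}{\|QC^{1/2}g\|}:g\in\G\Big\},\qquad |q|_\V=\max_{v\in\V}|v^Hq| .
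\]
Let $\xi\sim CN(0,I)$, so that $w=\sqrt2\,\E\max_{v\in\V}\ip v\xi$. Let $\E'$ denote expectation with the matrices held fixed. The vector $\|T_1\|\xi$ has the law of $T_1\zeta$ plus an independent centered Gaussian vector. Jensen's inequality and Gaussian concentration therefore give, for tame $q$,
\begin{equation}\label{eq:tame}
(\E'|q|_\V^4)^{1/4}\lesssim Y^c\varpi .
\end{equation}

\begin{lemma}\label{le:mean}
The variables $t_1=K^{-1}\tr G$, $t_2=K^{-1}\tr WG$ and $t_3=K^{-1}\tr GWG$ are within $O(1/K)$ in $L^2$ of $1/\tau-1$, $1-\tau$ and $\delta/(1-\delta)$, respectively. The matrix $M=(1-\delta)\tau^{-2}DWD^H$ satisfies $\E M=I+O(1/K)$.
\end{lemma}
\begin{proof}
Each $dt_j$ equals $K^{-1}\tr(T\,dW)$ with $T$ tame. Hence $\|\nabla t_j\|_F\lesssim Y^c/K$ and ${\rm Var}\,t_j\lesssim K^{-2}$. Integrate by parts in the factor $\bar X_{ki}$ of the explicit $W$ on each left side below. Using $\partial W/\partial X_{ki}=X^He_ke_i^T/K$ and \eqref{eq:diff}, we get
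\begin{align*}
\E[WG]&=\E[(1-t_2)G],\\
\E[WGD^H]&=\E[(1-t_2)GD^H-t_3D^H],\\
\E[DWD^H]&=\E[(1-t_2)DD^H-t_1DWD^H].
\end{align*}
Each $t_j$ can be replaced by its mean at a cost $O(1/K)$.

Let $\tau'=1-\E t_2\in(0,1]$. The first identity gives $(I+\tau'B)\E A=I+O(1/K)$, so $\E A=(I+\tau'B)^{-1}+O(1/K)$. Since $t_2=K^{-1}\tr(I-A)$, the number $\tau'$ solves \eqref{eq:tau} up to $O(1/K)$. Thus $\tau'=\tau+O(1/K)$ and $\E D=I+O(1/K)$. From $G=\bar GD$ we obtain $\E t_1=1/\tau-1+O(1/K)$.

As $D=I+(\tau I-W)G$, the second identity gives $\E DD^H=(1+\E t_3)I+O(1/K)$. The third then gives $\E DWD^H=\tau^2(1+\E t_3)I+O(1/K)$. Finally, $GWG=\bar GDWD^H\bar G$ yields $\E t_3=\delta(1+\E t_3)+O(1/K)$. The remaining assertions follow.
\end{proof}

\subsection{Gaussian approximation of the filtered measurement}
Put $\tilde D=\sqrt{1-\delta}\,D$, $x=\tilde D(m+\zeta)$ and $\bar x=\sqrt{1-\delta}\,m$.

\begin{lemma}\label{le:gauss}
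If $|F(y)-F(y')|\le|y-y'|_\V$ for all $y,y'$, then $|\E F(x)-\E F(\bar x+\xi)|\lesssim\varpi/\sqrt K$.
\end{lemma}
\begin{proof}
Let $y=A(m+\zeta)$. Then $f=By$, $x=\sqrt{1-\delta}(y+\tau f)$ and $\zeta=y+Wf-m$. The density of $(X,y)$ is proportional to
\[
\exp\big(-\|X\|_F^2-\|y+Wf-m\|^2\big)\det(I+WB)^2 .
\]
At fixed $y$, minus its logarithmic derivative with respect to $\bar X$ is
\[
\Psi=X\big(I+K^{-1}(f\zeta^H+\zeta f^H-2G)\big).
\]
Hence $\E[\Psi_{ki}\chi\mid y]=\E[\partial\chi/\partial\bar X_{ki}\mid y]$ for polynomials $\chi$ in $X,\bar X$. Take $\chi=\bar X_{kj}$ and sum over $k$. Then take $\chi=\bar X_{kj}\zeta_i$ and sum over $k$ and $i$, using $\partial\zeta_i/\partial\bar X_{ki}=(Xf)_k/K$. This gives
\begin{equation}\label{eq:stein}
\E[X^H\Psi\mid y]=KI,\qquad \E[X^H\Psi\zeta\mid y]=\E[K\zeta+NWf\mid y].
\end{equation}
Introduce the scalars
\[
s_1=\frac{f^H\zeta}K,\qquad s_2=\frac{\zeta^HWf}K,\qquad s_3=\frac{f^HWf}K,\qquad s_4=\frac{\|\zeta\|^2-N}K .
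\]
Apply the adjoint of the first identity in \eqref{eq:stein} to $f$, which is a function of $y$, and substitute $Wf=\zeta-y+m$. Expand the second identity. After rearrangement, the results are
\begin{equation}\label{eq:cond}
\frac{\E[\zeta\mid y]}{1-\delta}=y+\tau f-m+\E[r_1\mid y],\qquad
\E[(W-\tau I)\zeta\mid y]=\tau\E[r_2\mid y],
\end{equation}
where
\begin{align*}
r_1&=\Big(\frac\delta{1-\delta}-s_3\Big)\zeta+(1-\tau-s_2)f+\frac2KGWf,\\
r_2&=\Big(\frac1\tau-1-s_1\Big)W\zeta-s_4Wf+\frac2KWG\zeta .
\end{align*}
Given $X$, the variables $s_1,s_2,s_3,s_4$ are within $O(Y^c(\sqrt N+\nu)/K)$ of $t_1,t_2,t_3,0$ in $L^2$. By Lemma \ref{le:mean} and $\nu\le\sqrt K$, each term of $r_1$ and $r_2$ is a tame vector times a scalar of $L^2$ norm $O(K^{-1/2})$. Therefore, by \eqref{eq:tame},
\[
r=\sqrt{1-\delta}\,r_1+\frac{\tau\bar Gr_2}{\sqrt{1-\delta}}
\qquad\text{satisfies}\qquad \E|r|_\V\lesssim\frac\varpi{\sqrt K}.
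\]

Let $\chi$ be smooth and bounded, with bounded gradient. Integration by parts in $\zeta$, followed by \eqref{eq:alg} and \eqref{eq:cond}, gives
\begin{equation}\label{eq:score}
\E\nabla\chi(x)=2\E[\chi(x)\tilde D^{-H}\zeta]=2\E[\chi(x)(x-\bar x+r)].
\end{equation}
Let $F_t(z)=\E F(\bar x+e^{-t}(z-\bar x)+\sqrt{1-e^{-2t}}\,\xi)$. This solves $\partial_tF_t=\frac12\Delta F_t-\ip{z-\bar x}{\nabla F_t}$. Applying \eqref{eq:score} to the partial derivatives of $F_t$, we find
\[
\Big|\frac d{dt}\E F_t(x)\Big|=|\E\ip r{\nabla F_t(x)}|\le e^{-t}\E|r|_\V .
\]
Integration over $t>0$ completes the proof.
\end{proof}

\subsection{Effect of the estimated normalization}
Put $S=\max_{v\in\V}\ip vx$ and $\psi(v)=v^H(M-\E M)v$.

\begin{lemma}\label{le:den}
The variable $\Omega=\max_{v\in\V}\{\ip vx+\varpi|\psi(v)|\}-S$ satisfies $\E\Omega\lesssim\varpi/\sqrt K$.
\end{lemma}
\begin{proof}
Let $i$ index the pairs $(v_i,\sigma_i)\in\V\times\{\pm1\}$, and put $\psi_i=\sigma_i\psi(v_i)$. Take an independent real standard normal variable $\zeta_0$ and a number $\lambda>0$. Define
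\[
\theta_i=\ip{v_i}x+\varpi\Big(\psi_i+\frac{\sigma_i\zeta_0}{\sqrt K}\Big),\qquad
\pi_i=\frac{e^{\lambda\theta_i}}{\sum_je^{\lambda\theta_j}},\qquad \bar v=\sum_i\pi_iv_i .
\]
Since $\max_i\theta_i\le\sum_i\pi_i\theta_i+\lambda^{-1}\log(2|\V|)$,
\[
\E\Omega\le\varpi\,\E\sum_i\pi_i\psi_i+\frac{2\varpi}{\sqrt K}+\frac{\log(2|\V|)}\lambda .
\]
It suffices to show that $\E\sum_i\pi_i\psi_i\lesssim K^{-1/2}$ uniformly in $\lambda$.

Write $v_{ij}=v_i-v_j$, and similarly $\sigma_{ij},\psi_{ij},\theta_{ij}$. For any directional derivative $\partial$ and numbers $c_i$,
\begin{equation}\label{eq:gibbs}
\sum_ic_i\,\partial\pi_i=\frac\lambda2\sum_{i,j}\pi_i\pi_j(c_i-c_j)\,\partial\theta_{ij}.
\end{equation}
Define the positive linear functional $\mathcal E[c_{ij}]=\frac\lambda2\E'\sum_{i,j}\pi_i\pi_jc_{ij}$, where $\E'$ averages over $\zeta$ and $\zeta_0$. In this proof, tame matrices may depend on both $X$ and $X_t$ from \eqref{eq:cov}, and $Y$ is the sum of its values at these two points. For a tame vector $q=T_1\zeta+T_2\bar Gm$, put
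\[
d_{ij}=\|v_{ij}\|+|\sigma_{ij}|,\qquad n_{ij}(q)=\|v_{ij}\|\,|q|_\V+|v_{ij}^Hq| .
\]
We first prove that
\begin{equation}\label{eq:walls}
\mathcal E[d_{ij}^2]\lesssim Y^c\sqrt K/\varpi,\qquad
\mathcal E[n_{ij}(q)^2]\lesssim Y^c\varpi\sqrt K .
\end{equation}

Integration by parts in $\zeta_0$ gives
\[
\frac{\varpi}{\sqrt K}\,\mathcal E[\sigma_{ij}^2]=\E'\Big[\zeta_0\sum_i\pi_i\sigma_i\Big]\le1 .
\]
Next, differentiate $\ip{\bar v}e$ with respect to $\zeta$ in the direction $\tilde D^{-1}e$, and sum over a real orthonormal basis of vectors $e$. For a weight $\chi(\zeta)$, \eqref{eq:gibbs} and integration by parts give
\[
\mathcal E[\chi\|v_{ij}\|^2]=\E'\ip{\bar v}{\tilde D^{-H}(2\chi\zeta-\nabla\chi)}.
\]
Note that $|\ip{\bar v}z|\le|z|_\V\le\|z\|$ for all $z$. By \eqref{eq:tame}, the right side is $\lesssim Y^c\varpi$ for $\chi=1$. It is $\lesssim Y^c\varpi^3$ for $\chi=|q|_\V^2$, since then $\|\nabla\chi\|\le2\|T_1\||q|_\V$.

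Lastly, differentiate $\ip{\bar v}q$ along the vector field $q'=\tilde D^{-1}q$. In the same way,
\[
\mathcal E[\ip{v_{ij}}q^2]=\E'\big[\ip{\bar v}q(2\ip\zeta{q'}-{\rm div}\,q')\big]-\E'\ip{\bar v}{T_1q'}.
\]
The factor $2\ip\zeta{q'}-{\rm div}\,q'$ is a centered quadratic form plus a linear form in $\zeta$. Its conditional $L^2$ norm is $\lesssim Y^c(\sqrt N+\sqrt\nu)$. So the right side is $\lesssim Y^c\varpi\sqrt K$. The same holds with $q$ multiplied by the imaginary unit. As $\varpi^2\le\sqrt K$, these estimates prove \eqref{eq:walls}.

Each $\psi_i$ is a centered function of $X$ alone. Applying \eqref{eq:cov} at fixed $(\zeta,\zeta_0)$, and then \eqref{eq:gibbs}, gives
\begin{equation}\label{eq:bias}
\E\sum_i\pi_i\psi_i=\frac12\int_0^1\E\,\mathcal E\Big[\big\langle\nabla_X\ip{v_{ij}}x+\varpi\nabla\psi_{ij}(X),\ \nabla\psi_{ij}(X_t)\big\rangle\Big]dt .
\end{equation}
By \eqref{eq:diff}, for any vector $v$,
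\begin{equation}\label{eq:grad}
\nabla_X\ip vx=-K^{-1}X\big(fv^H\tilde D+\tilde D^Hvf^H\big).
\end{equation}
Similarly, $\nabla\psi_{ij}(X)$ is a sum of three terms $K^{-1}XTE_{ij}T'$. Here $T,T'$ are tame and do not depend on $i,j$, and $E_{ij}=\sigma_iv_iv_i^H-\sigma_jv_jv_j^H$. The decomposition
\[
E_{ij}=\sigma_i(v_{ij}v_i^H+v_jv_{ij}^H)+\sigma_{ij}v_jv_j^H
\]
shows that $\|E_{ij}\|_F\le2d_{ij}$ and $\|v_{ij}\|\,\|E_{ij}q\|\le d_{ij}n_{ij}(q)$.

The product of the two gradients of $\psi_{ij}$ in \eqref{eq:bias} is therefore $O(Y^cd_{ij}^2/K)$. The other product is a sum of six terms $K^{-1}{\rm Re}\{v_{ij}^HTE_{ij}q\}$ with $T$ and $q$ tame, because $X^HX_t/K$ is tame. Each is $O(Y^cd_{ij}n_{ij}(q)/K)$. By the Cauchy--Schwarz inequality for $\mathcal E$ and \eqref{eq:walls}, the right side of \eqref{eq:bias} is
\[
\lesssim\frac\varpi K\cdot\frac{\sqrt K}\varpi+\frac1K\Big(\frac{\sqrt K}\varpi\cdot\varpi\sqrt K\Big)^{1/2}=\frac2{\sqrt K}.\qedhere
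\]
\end{proof}

\subsection{Proof of Theorems \ref{th:fa} and \ref{th:d}}\label{app:main}
We first relate $\Lambda(\rho)$ to $S$. Define
\[
\hat A=(I+\vartheta WB)^{-1},\quad \hat G=\vartheta B\hat A,\quad \hat D=Q^{-1}\hat A,\quad
\hat x=\sqrt{1-\delta}\,\hat D(m+\zeta),\quad \hat M=\frac{1-\delta}{\hat\tau^2}\hat DW\hat D^H .
\]
Since $\rho\hat C^{-1}C^{1/2}=C^{1/2}Q\hat D$, we have $\Lambda(\rho)=\max_{v\in\V}2\ip v{\hat x}^2/(v^H\hat Mv)$. With $u=\sqrt{\alpha/2}$, the event $\Lambda(\rho)>\alpha$ is thus the event $\hat S>u$, where
\[
\hat S=\max_{v\in\V}\Big\{\ip v{\hat x}-u\big(\sqrt{v^H\hat Mv}-1\big)\Big\}.
\]
We have $0\le\hat G\le\max\{1,\vartheta\}G$. Hence $\hat A=I-W\hat G$ and $\hat D=\hat A+\tau\hat G/\vartheta$ are tame. Moreover,
\[
\hat A-A=(1-\vartheta)\hat AWG,\qquad \hat D-D=(1-\vartheta)\hat DWG,\qquad
\hat\tau=1-t_2+K^{-1}\tr(\hat A-A).
\]
In particular, $\hat x-x$ is $1-\vartheta$ times a tame vector. The bounds on $\vartheta$, Lemma \ref{le:mean} and \eqref{eq:tame} give $\E|\hat x-x|_\V\lesssim\varpi/\sqrt K$ and $\E\|\hat M-M\|\lesssim K^{-1/2}$.

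Now use $|\sqrt t-1|\le|t-1|$ and $u\le\varpi$. Note also that $\varpi|\psi(v_*)|\le\Omega$ at a maximizer $v_*$ of $\ip vx$. It follows that
\[
|\hat S-S|\le|\hat x-x|_\V+\varpi\|\hat M-M\|+\varpi\|\E M-I\|+\Omega .
\]
Lemmas \ref{le:mean} and \ref{le:den} then yield
\begin{equation}\label{eq:SS}
\E|\hat S-S|\lesssim\varpi/\sqrt K .
\end{equation}

Next let $S^\circ=\max_{v\in\V}\ip v{\bar x+\xi}$, so that $P^\circ(\alpha,p)=\P[S^\circ>u]$. We need an anti-concentration bound of the kind in \cite{cck}, but with an arbitrary mean. Let $h$ be smooth and nondecreasing, with values in $[0,1]$ and bounded derivative. Let $\bar v$ now be the average of $v\in\V$ with weights proportional to $e^{\lambda\ip v{\bar x+\xi}}$. Since ${\rm div}\,\bar v\ge0$, integration by parts gives
\[
\E[h'(S^\circ)\ip{\nabla S^\circ}{\bar v}]\le2\E[h(S^\circ)\ip\xi{\bar v}]\le\sqrt2\,w .
\]
As $\lambda\to\infty$, $\bar v$ tends almost surely to the unit vector $\nabla S^\circ$. Hence $\E h'(S^\circ)\le\sqrt2w$, and $S^\circ$ has a density bounded by $\sqrt2w$.

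Take $\varepsilon=K^{-1/4}$. Choose such functions $h_-\le1_{(u,\infty)}\le h_+$, equal to the indicator outside $[u-\varepsilon,u+\varepsilon]$ and with derivatives at most $2/\varepsilon$. Let $h$ be either one. By \eqref{eq:grad},
\[
\nabla_X\E'h(S)=-K^{-1}X(\Xi\tilde D+\tilde D^H\Xi^H),\qquad \Xi=\E'[h'(S)fv_*^H].
\]
The coordinates of $\zeta$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\E'[h'(S)\zeta v_*^H]\|_F\le2/\varepsilon$. Since $f=G\zeta+D^H\bar Gm$, we obtain
\begin{equation}\label{eq:quench}
\E\|\nabla_X\E'h(S)\|_F^2\lesssim\frac{\varpi^2}{\varepsilon^2K}.
\end{equation}
Combine \eqref{eq:SS}, the Poincar\'e inequality with \eqref{eq:quench}, Lemma \ref{le:gauss} and the density bound. This gives
\[
\E\big|\E'h_\pm(\hat S)-P^\circ(\alpha,p)\big|\lesssim\frac\varpi{\varepsilon\sqrt K}+\varepsilon w\lesssim\frac\varpi{K^{1/4}} .
\]
The conditional probability of $\hat S>u$ lies between $\E'h_-(\hat S)$ and $\E'h_+(\hat S)$. This proves Theorem \ref{th:d}.

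Taking $p=0$ proves the bound of Theorem \ref{th:fa} for $\alpha\le\alpha_*=(w+\sqrt{\log K})^2$. Gaussian concentration gives $P^\circ(\alpha_*,0)\le K^{-1/2}$. For larger $\alpha$, both probabilities are at most their values at $\alpha_*$, so the bound persists. \hfill$\square$

\subsection{Proof of Theorem \ref{th:sharp}}\label{app:sharp}
Let $C={\rm diag}(C_{11},1,\ldots,1)$, and let $\G$ consist of unit vectors $v_1,\ldots,v_n$ orthogonal to $e_1$. Then $\V=\{\pm v_i\}$, so $w$ and $P^\circ(\alpha,0)$ do not depend on $C_{11}$. Under $H_0$,
\[
\Lambda(\rho,v_i)=\frac{2\hat\tau^2\ip{v_i}{\zeta-W\hat G\zeta}^2}{\|X\hat A^Hv_i\|^2/K}.
\]
Let $C_{11}\to\infty$ with $K$ fixed. Then $\vartheta B$ tends to a finite nonnegative multiple of $e_1e_1^H$, so $\hat G\to\lambda e_1e_1^H/W_{11}$ for some $\lambda\in[0,1)$. In the limit, $\hat\tau=1-\lambda/K$ and $X\hat A^H=(I-\lambda\Pi)X$, where $\Pi$ projects onto $Xe_1$. The limiting denominator is therefore at most $v_i^HWv_i$.

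The limiting shift $W\hat G\zeta$ depends only on $X$ and $\zeta_1$. A centered Gaussian measure of a symmetric convex set does not increase under translation \cite{anderson}, so deleting this shift cannot increase the exceedance probability. With Fatou's lemma, this gives
\[
\liminf_{C_{11}\to\infty}\P[\Lambda(\rho)>\alpha]\ge\P\Big[\bigcup_i\mathcal A_i\Big],\qquad
\mathcal A_i=\{2\ip{v_i}\zeta^2>\alpha'v_i^HWv_i\},\quad \alpha'=\frac{\alpha}{(1-1/K)^2}.
\]

Put $P_0=2\Phi(-\sqrt\alpha)$ and $P_1=\P[\mathcal A_i]=2\E\Phi(-\sqrt{\alpha'\Gamma})$, where $\Gamma\sim{\rm Gamma}(K,1)/K$. As $K\to\infty$, $\alpha'\Gamma-\alpha$ converges in law to $N(0,\gamma^4)$. Mills' ratio and Fatou's lemma give
\[
\liminf_{K\to\infty}P_1/P_0\ge e^{\gamma^4/8}>1 .
\]
In particular, $P_1\ge P_0\ge e^{-\alpha}$ for large $K$.

Draw the $v_i$ independently and uniformly from the unit sphere of $e_1^\perp$. The event $\mathcal A_i$ depends only on the standard Gaussian vector $(\zeta^Hv_i,Xv_i)$. After a change of phase, two of these vectors have correlation $r=|v_i^Hv_j|$. Gaussian hypercontractivity states that events of probability $P_1$ for two such vectors have joint probability at most $P_1^{2/(1+r)}$ \cite[Ch.~11]{odonnell}. This is at most $P_1^2e^{2\alpha r}$. Since $\P[r>t]=(1-t^2)^{N-2}$, we have $\E e^{2\alpha r}\le c'$ for a constant $c'$ depending only on $\gamma$. The second moment inequality now gives, on average over the $v_i$,
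\[
\P\Big[\bigcup_i\mathcal A_i\Big]\ge\frac{nP_1}{1+c'nP_1}.
\]
Fix vectors for which this holds. Take $n=\lceil\epsilon_0/P_0\rceil$ with $0<\epsilon_0<1/4$. Then $P^\circ(\alpha,0)\le nP_0\to\epsilon_0$. The lower limit of the last display is at least $\epsilon_0e^{\gamma^4/8}/(1+c'\epsilon_0e^{\gamma^4/8})$, which exceeds $\epsilon_0$ when $\epsilon_0$ is small. Choosing $C_{11}$ large for each $K$ gives the asserted gap. Finally, $w\le\sqrt{2\log2n}\le\sqrt{2\alpha}$ for large $K$. \hfill$\square$

\subsection{Proof of Proposition \ref{pr:est} and Corollary \ref{co:thr}}\label{app:est}
First suppose that $\hat P$ is built from $K+1$ noise-only columns $z_0,\ldots,z_K$. Let $\Lambda_k$ be the scan statistic with $z_k$ as the primary vector. A unitary rotation preserves the law of the data, and Haar measure is invariant under permutations. Jensen's inequality therefore gives
\[
\E|\hat P(\alpha)-P^\circ(\alpha,0)|\le\E\Big|\frac1{K+1}\sum_{k=0}^K1\{\Lambda_k>\alpha\}-P^\circ(\alpha,0)\Big|.
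\]
Take $h=h_\pm$ and $\varepsilon$ as in Appendix \ref{app:main}, and let $h_k$ be $h(S)$ with $z_k$ primary. In view of \eqref{eq:SS}, Lemma \ref{le:gauss} and the density bound, it suffices to show that the average of the $h_k$ has variance $\lesssim\varpi^2/(\varepsilon^2K)$. By exchangeability, we need only bound ${\rm Cov}(h_0,h_1)$.

Given $z_2,\ldots,z_K$, take the orthogonal Hoeffding decomposition
\[
h_0=a_\emptyset+a_0(z_0)+a_1(z_1)+a_{01}(z_0,z_1).
\]
Exchanging $z_0$ and $z_1$ gives $h_1$. With unconditional $L^2$ norms,
\[
{\rm Cov}(h_0,h_1)\le{\rm Var}\,a_\emptyset+2\|a_0\|_2\|a_1\|_2+\|a_{01}\|_2^2,\qquad \|a_0\|_2\le1 .
\]
Since $a_\emptyset+a_1=\E'h(S)$, \eqref{eq:quench} gives the required bound on ${\rm Var}\,a_\emptyset$. Now apply the Poincar\'e inequality to the first row of $X$. By symmetry, this row carries a fraction $1/K$ of the expected squared gradient. Thus \eqref{eq:quench} and \eqref{eq:grad} give
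\[
\|a_1\|_2^2\lesssim\frac{\varpi^2}{\varepsilon^2K^2},\qquad
\|a_{01}\|_2^2\le\|a_1+a_{01}\|_2^2\lesssim\frac1K\E\|\nabla_Xh(S)\|_F^2\lesssim\frac1{\varepsilon^2K}.
\]
The covariance bound follows.

The actual estimator has $K$ columns, so this argument applies with $K-1$ in place of $K$ and $\kappa/2$ in place of $\kappa$. Let $\tau',Q'$ be the corresponding solution of \eqref{eq:tau}. Then $|\tau'-\tau|\lesssim1/K$, whence $Q'Q^{-1}=I+O(1/K)$. This changes $S^\circ$ by $O(w/K)$ in $L^1$. By Markov's inequality and the density bound, it changes $P^\circ(\alpha,0)$ by $O(w/\sqrt K)$. This proves the proposition.

For the corollary, put $\alpha_1=(2w/\eta)^2$, so that $P^\circ(\alpha_1,0)\le\eta/2$. The function $P^\circ(\cdot,p)$ is continuous and nonincreasing. For fixed $j$, split $[0,\alpha_1]$ into at most $j$ intervals on each of which it varies by at most $1/j$. Apply Theorem \ref{th:d} at the endpoints, use monotonicity in between, and then let $j$ grow. The conditional detection probability is thereby approximated uniformly on $[0,\alpha_1]$, in probability. The same argument applies to the conditional false alarm probability and to $\hat P$. Hence $\hat\alpha\le\alpha_1$ with probability tending to one, and $P^\circ(\hat\alpha,0)\to\eta$. The other two limits follow because $\hat\alpha$ is a function of $Z$. All these limits hold simultaneously for finitely many values of $\rho$. \hfill$\square$

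\subsection{Proof of Proposition \ref{pr:w}}\label{app:w}
The vector $QC^{1/2}g(\phi)$ is real analytic in $\phi$. Dividing out its finitely many zeros in $[0,l]$ changes its direction only by a sign. After normalization we obtain a smooth curve $v(\phi)$ on the unit sphere, of some length $\ell$. The process $t(\phi)=\sqrt2\ip{v(\phi)}\xi$ has unit variance, and its expected number of zeros is $\ell/\pi$ \cite{ek}. Rice's upcrossing bound \cite{davies} gives
\[
P^\circ(\alpha,0)=\P\big[\sup_\phi t(\phi)^2>\alpha\big]\le(1+\ell/\pi)e^{-\alpha/2}.
\]
By \eqref{eq:g}, the zeros of $t$ are zeros of an exponential sum, almost surely not identically zero, with exponents among $0,\pm2\mu_j,\pm2\bar\mu_j$. Tijdeman \cite{tijdeman} proved that a nonzero sum of $n$ exponentials, with exponents of modulus at most $\omega$, has at most $3(n-1)+4r\omega$ zeros in a disc of radius $r$. Taking $n=4J+1$ and $r=l/2$ gives $1+\ell/\pi\le n_*$. Integrating the tail bound yields $w^2\le\E\Lambda^\circ(0)\le2+2\log n_*$.

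In the second case, $\V$ lies in a union of $\binom nk$ real subspaces of dimension at most $k$. On each, the supremum of $\sqrt2\ip v\xi$ over unit vectors is a $1$-Lipschitz function of a real standard Gaussian vector, with mean at most $\sqrt k$. The sub-Gaussian maximal inequality gives $w\le\sqrt k+\sqrt{2\log\binom nk}$, and $\binom nk\le(en/k)^k$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{ymw} L.~Yang, M.~R. McKay, and X.~Wang, ``Hypothesis test procedures for detecting leakage signals in water pipeline channels,'' arXiv:2210.13032, 2022.
\bibitem{ckp} R.~Couillet, A.~Kammoun, and F.~Pascal, ``Second order statistics of robust estimators of scatter: Application to GLRT detection for elliptical signals,'' \emph{J. Multivariate Anal.}, vol.~143, pp.~249--274, 2016.
\bibitem{kcpa} A.~Kammoun, R.~Couillet, F.~Pascal, and M.-S. Alouini, ``Optimal design of the adaptive normalized matched filter detector using regularized Tyler estimators,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~54, pp.~755--769, 2018.
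\bibitem{rmh} B.~D. Robinson, R.~Malinas, and A.~O. Hero, ``High-dimensional covariance shrinkage for signal detection,'' arXiv:2103.11830, 2021.
\bibitem{zx} J.~Zhou and J.~Xie, ``On the asymptotic performance of diagonally loaded detectors for large arrays: To achieve CFAR and optimality,'' arXiv:2512.15290, 2025.
\bibitem{davies} R.~B. Davies, ``Hypothesis testing when a nuisance parameter is present only under the alternative,'' \emph{Biometrika}, vol.~64, pp.~247--254, 1977.
\bibitem{lx} H.~Li and H.~Xu, ``Adaptable high-dimensional change point detection via ridge regularization,'' arXiv:2605.24838, 2026.
\bibitem{sz} Z.-Y. Su and Y.-K. Zhao, ``Sharp high-dimensional self-normalized central limit theorems,'' arXiv:2611.31060, 2026.
\bibitem{hx} Q.~Han and X.~Xu, ``The distribution of ridgeless least squares interpolators,'' arXiv:2307.02044, 2023.
\bibitem{cck} V.~Chernozhukov, D.~Chetverikov, and K.~Kato, ``Comparison and anti-concentration bounds for maxima of Gaussian random vectors,'' \emph{Probab. Theory Related Fields}, vol.~162, pp.~47--70, 2015.
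\bibitem{haff} L.~R. Haff, ``An identity for the Wishart distribution with applications,'' \emph{J. Multivariate Anal.}, vol.~9, pp.~531--544, 1979.
\bibitem{barbour} A.~D. Barbour, ``Stein's method for diffusion approximations,'' \emph{Probab. Theory Related Fields}, vol.~84, pp.~297--322, 1990.
\bibitem{chatterjee} S.~Chatterjee, ``An error bound in the Sudakov--Fernique inequality,'' arXiv:math/0510424, 2005.
\bibitem{wg} X.~Wang and M.~S. Ghidaoui, ``Identification of multiple leaks in pipeline: Linearized model, maximum likelihood, and super-resolution localization,'' \emph{Mech. Syst. Signal Process.}, vol.~107, pp.~529--548, 2018.
\bibitem{langsrud} {\O}.~Langsrud, ``Rotation tests,'' \emph{Stat. Comput.}, vol.~15, pp.~53--60, 2005.
\bibitem{cd} Z.~Chen and J.~J. Dongarra, ``Condition numbers of Gaussian random matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~27, pp.~603--620, 2005.
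\bibitem{anderson} T.~W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, pp.~170--176, 1955.
\bibitem{odonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{ek} A.~Edelman and E.~Kostlan, ``How many zeros of a random polynomial are real?'' \emph{Bull. Amer. Math. Soc.}, vol.~32, pp.~1--37, 1995.
\bibitem{tijdeman} R.~Tijdeman, ``On the number of zeros of general exponential polynomials,'' \emph{Indag. Math.}, vol.~33, pp.~1--7, 1971.
\end{thebibliography}
\end{document}
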